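# Firing Bandits: The Price of Not Knowing the Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

In the firing bandit model of crowdfunding, coins are drawn from an unknown reservoir, and a coin pays one reward once it has shown $\tau$ successes. Jain and Jamieson proved regret of order $\sqrt V$ after $V$ flips, up to logarithms, against the best fixed budget policy. We compare with the best of all policies that know the reservoir, and determine the optimal growth of the regret for every reservoir. The regret is *bounded* unless the optimal firing rate lies in an explicit window given by a Gaussian quadrature of the reservoir. In that case it is $(c+o(1))\log V$, and we identify $c$. Such reservoirs exist for every $\tau\ge2$ but are superexponentially rare in $\tau$. We also show that a parameter-free tournament is within a universal constant factor of the optimal policy from the very first firing.

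## 1. Introduction

On an all-or-nothing crowdfunding platform, a project is paid only if it collects a target number of pledges. The platform chooses which project each visitor sees, and impressions given to a project that later fails earn nothing. Jain & Jamieson (2018) modeled this as the firing bandit problem. Projects are coins whose biases come from an unknown reservoir, impressions are flips, and a coin fires at its $\tau$-th success.

Their algorithm competes with the best *fixed budget* policy, which allows every coin the same number of flips. They point out that this benchmark is weaker than the optimal policy. In their experiments, a stopping boundary tuned to the reservoir beats their algorithms by a factor of almost four, and the gap can be of order $\tau$ (Section 3). This leaves the question behind the model: how much does a platform lose by not knowing its reservoir?

Two losses might be expected. In the long run, a bandit algorithm normally has to keep testing actions it believes to be bad, at a cost of order $\log V$ (Lai & Robbins, 1985). In the short run, adapting to an unknown distribution normally costs a logarithmic factor, as in universal restart schedules (Luby et al., 1993) and Hyperband (Li et al., 2018).

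We show that the first loss is almost always absent and the second always is. A policy that sometimes flips a coin $B$ times learns the first $B$ moments of the reservoir. For the optimal policy, these moments settle every decision but one: whether to allow one more flip to a coin that lacks a single success. That decision depends on moment $B+1$, which the earlier moments confine to a very short interval. Continued exploration is needed exactly when this interval fails to settle it.

Section 2 gives the algorithms and their analysis. Section 3 gives examples and shows that the exceptions are rare.

### 1.1. The Problem Statement

Fix $\tau\ge2$. A *reservoir* is a probability measure $F$ on $[0,1]$ with $F((0,1))>0$. (If $\tau=1$, or if all biases are $0$ or $1$, the optimal policy does not depend on $F$.) At each step an algorithm flips either a new coin with mean $\mu\sim F$ or an old coin that has not fired. Let $Y(V)$ be the number of coins fired in the first $V$ flips.

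A *rule* is a possibly randomized stopping time $\sigma\ge1$ for one coin that stops no later than firing. Define the optimal rate, the *loss* of a rule, and the *regret* of an algorithm by

$$\rho=\sup_\sigma\frac{\mathbb P(\sigma\text{ fires})}{\mathbb E\sigma},\qquad \Delta(\sigma)=\rho\,\mathbb E\sigma-\mathbb P(\sigma\text{ fires}),\qquad R(V)=\rho V-\mathbb EY(V).$$

Clearly $0<\rho\le1/\tau$. We indicate the reservoir by a subscript or an argument when it is not $F$.

### 1.2. The Optimal Policy

A coin with $s$ successes and $f$ failures is in *state* $x=(s,f)$, which has *row* $s$ and *depth* $|x|=s+f$. Put

$$m(s,f)=\int\mu^s(1-\mu)^f\,dF,\qquad p(s,f)=\frac{m(s+1,f)}{m(s,f)},\qquad h_f=p(\tau-1,f).$$

Thus $p(x)$ is the chance that the next flip succeeds, and $h_f$ is the chance that it fires a coin in the last row.

Let $v(x)$ be the best value of $\mathbb P(\text{fire})-\rho\,\mathbb E[\text{further flips}]$ from state $x$. Then $v(\tau,f)=1$, and for $s<\tau$,

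$$v=\max(q,0),\qquad q(s,f)=-\rho+p(s,f)\,v(s+1,f)+(1-p(s,f))\,v(s,f+1).\tag{1}$$

**Lemma 1.1.**

1. *$q$ is nondecreasing in $s$ and nonincreasing in $f$, and $q(0,0)=0$.*
2. *$q(\tau-1,f)$ has the sign of $h_f-\rho$, and equals $h_f-\rho$ when $h_f\le\rho$. Also $h_0>\rho$.*
3. *$\rho$ and each $q(x)$ are weakly continuous functions of the reservoir.*

*Proof.* Replace $\rho$ by any price $\gamma>0$. A continuation of nonnegative value uses at most $1/\gamma$ flips on average. Allowing only $L$ further flips therefore changes $v$ by at most $1/(\gamma L)$. The truncated values come from iterating (1), so $q$ is jointly continuous in $(F,\gamma)$.

By Cauchy–Schwarz, $p$ is nondecreasing in $s$ and nonincreasing in $f$. Induction on $L$ gives the same for $v$ and $q$. The function $\gamma\mapsto q(0,0)$ is strictly decreasing and vanishes at $\rho$. This proves parts 1 and 3.

Always $q(\tau-1,f)\ge h_f-\rho$. If $h_f\le\rho$, no later flip has positive net gain, so equality holds. Finally, $h_0\le\rho$ would make $v$ vanish on all unfired states, giving $q(0,0)=-\rho$. ∎

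For any algorithm, let $x_t$ be the state from which flip $t$ is made, and put

$$\widehat R(V)=\sum_{t\le V}(v-q)(x_t)+\sum_{\text{unfired coins}}v(\text{state at time }V)\ \ge 0.$$

By (1), $\widehat R(V)-(\rho V-Y(V))$ is a mean-zero martingale with increments in $[-1,1]$. Hence $R(V)=\mathbb E\widehat R(V)\ge0$, and no algorithm fires its first coin in fewer than $1/\rho$ expected flips. The inequalities of Azuma and Markov give

$$\mathbb P\big(Y(V)\ge(\rho+\epsilon)V\big)\le e^{-\epsilon^2V/2},\qquad \mathbb P\big(Y(V)\le(\rho-2\epsilon)V\big)\le \frac{R(V)}{\epsilon V}+e^{-\epsilon^2V/2}.\tag{2}$$

Applied to one coin, the same martingale shows that *a rule of finite mean has zero loss if it flips only where $q\ge0$ and abandons only where $q\le0$.*

A *screening rule* abandons a coin whose first flip fails. It has $\mathbb E\sigma\le1+\int_{\mu>0}\mu\frac{\tau-1}{\mu}dF\le\tau$, so its loss is at most $1$. Since $q(0,1)\le0$, some screening rule has zero loss.

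If an algorithm treats coins one at a time, then

$$R(V)\le1+\mathbb E\big[\text{total loss of the rules started by time }V\big].\tag{3}$$

So $\rho V$ is within one firing of the best policy that knows $F$.

### 1.3. Related Work

The known-reservoir theory above is standard optimal stopping. Close relatives appear in Chandrasekaran & Karp (2014), Schmit et al. (2019) and Streeter (2019). For unknown distributions, Cayci et al. (2020) learn restart times, which correspond to fixed budgets, and Jamieson et al. (2016) study the cost of adaptivity in finding a biased coin. Benomar et al. (2025) schedule finitely many jobs with noisy progress signals. We know of no earlier instance-optimal or constant-factor guarantee for firing bandits.

Our lower bound has the form introduced by Graves & Lai (1997). Lattimore & Munos (2014) showed that optimism over a structured confidence set can give bounded regret. Jun & Zhang (2020) used pessimism to combine bounded and near-optimal logarithmic regret over finite model classes. We borrow both ideas. Here the model is nonparametric and the state space is infinite, and the main task is to find out when exploration is needed at all.

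That $B$ flips per coin identify $B$ moments is classical; see, for example, Tian et al. (2017). We use principal representations of moment sequences (Karlin & Studden, 1966) and tests built from reverse information projections (Grünwald et al., 2024). Elimination with increasingly careful rounds goes back to Feige et al. (1994) and Even-Dar et al. (2006).

## 2. Our Approach

Write $\|G-F\|_d$ for the largest difference between the moments of $G$ and $F$ of order at most $d$. When it is zero we say that $G$ *agrees with $F$ to order $d$*. Every rule with at most $d$ flips then has the same law under both. If $d\ge2$, then $m_G(1,1)=m(1,1)>0$, so $G$ is a reservoir.

The *spine* is the path $y_0,y_1,\dots$ through the states

$$(0,0),(1,0),\dots,(\tau-1,0),(\tau-1,1),(\tau-1,2),\dots$$

The polynomial defining $m(y_i)$ has degree exactly $i$, so these polynomials form a basis. Also $m(y_i)$ is a product of transition probabilities along the spine. Therefore

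$$\|G-F\|_d\le C_d\max_{i<d}|p_G(y_i)-p(y_i)|.\tag{4}$$

A rule that abandons at $(\tau-1,f)$ never observes $h_f$. The largest value consistent with the moments it learns on the way is

$$h_f^+=\frac{\max\{m_G(\tau,f):\ G\text{ agrees with }F\text{ to order }\tau-1+f\}}{m(\tau-1,f)}.$$

For $f\ge1$, such a $G$ has $h_f(G)\le h_{f-1}(G)=h_{f-1}$. So $h_f\le h_f^+\le h_{f-1}$, and the *windows* $(h_f,h_f^+)$ are disjoint.

**Definition.** $F$ is *exceptional*, with index $f$, if $h_f<\rho<h_f^+$. If there is no such $f$, it is *ordinary*.

For exceptional $F$ with index $f$, define the compact convex set

$$\mathcal A=\{G:\ G\text{ agrees with }F\text{ to order }\tau-1+f,\ \ h_f(G)\ge\rho\}.$$

A rule with final state $x_\sigma$ yields information $\mathrm{KL}_\sigma(G)=\mathbb E\log\frac{m(x_\sigma)}{m_G(x_\sigma)}$. Put

$$c_G=\inf_\sigma\frac{\Delta(\sigma)}{\mathrm{KL}_\sigma(G)},\qquad c(F)=\sup_{G\in\mathcal A}c_G,$$

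where the infimum is over bounded rules with $\mathrm{KL}_\sigma(G)>0$.

### 2.1. Algorithm Overview

Our first algorithm keeps flipping a coin until all plausible reservoirs agree that it should stop.

> **MOMENTUCB.** Input: $\tau$. For rounds $n=1,2,\dots$:
>
> 1. Let $N_n(x)$ count the flips made from state $x$ in earlier rounds, and let $\widehat p_n(x)$ be their success rate. Let $\mathcal F_n$ be the set of reservoirs $G$ with $N_n(x)(\widehat p_n(x)-p_G(x))^2\le2\log(n(|x|+2))$ for all $x$.
> 2. Draw a coin and flip it. Abandon it if it fails. Otherwise flip until it fires or reaches a state $x=(s,f)$ where
>    - (a) $q_G(x)<0$ for all $G\in\mathcal F_n$, or
>    - (b) $s=\tau-1$ and $h_f^+(G)\le\rho_G+n^{-1/3}/f!$ for all $G\in\mathcal F_n$.

This already gives the optimal order of regret. A subroutine AUDIT, added in Section 2.5, gives the optimal constant. Our main theorem is the following, where $\mathrm{kl}$ is the Bernoulli divergence.

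**Theorem 2.1.** *Let $\tau\ge2$ and let $F$ be any reservoir.*

1. *If $F$ is ordinary, MOMENTUCB, with or without audits, has $\sup_VR(V)<\infty$.*
2. *If $F$ is exceptional with index $f$, then $0<c(F)\le(\rho-h_f)/\mathrm{kl}(h_f,\rho)$, and MOMENTUCB with audits has $R(V)\le(c(F)+o(1))\log V$.*
3. *Let $F$ be exceptional. An algorithm with regret $o(V)$ on every reservoir has $R(V)\to\infty$ on $F$. An algorithm with regret $O(V^\epsilon)$ on every reservoir, for every $\epsilon>0$, has $R(V)\ge(c(F)-o(1))\log V$ on $F$.*

To measure how rare the exceptions are, we vary the share of hopeless projects. Let $F_\lambda=\lambda F+(1-\lambda)\delta_0$.

**Theorem 2.2.** *Exceptional reservoirs exist for every $\tau\ge2$. For every reservoir $F$ there is a constant $C_F$ such that, for all $\tau$, the set of $\lambda\in(0,1]$ for which $F_\lambda$ is exceptional has Lebesgue measure at most $(C_F/\tau)^\tau$.*

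Theorem 2.1 is asymptotic. Its bound in the ordinary case depends on $F$ and $\tau$ and is not explicit, and we claim no efficient implementation. Our second algorithm is elementary and has a guarantee that is uniform over all instances.

> **KNOCKOUT.** No input. For stages $K=1,2,\dots$:
>
> 1. Flip new coins once each until $2^K$ have succeeded. Let $S_K$ be the number of flips used.
> 2. Hold a knockout tournament among those $2^K$ coins. In a match of round $k$, repeatedly flip one of the two coins, chosen uniformly at random, until one leads by $\ell_k=k(k+1)/2$ successes.
> 3. Flip the champion $16S_K$ more times.
>
> As soon as any coin fires, start again from $K=1$.

**Theorem 2.3.** *For every $F$ and $\tau$, KNOCKOUT uses at most $1400/\rho$ expected flips for each firing, including the first. In particular $\mathbb EY(V)\ge\rho V/1400-1$ for all $V$.*

*Moreover, a single algorithm has $\mathbb EY(V)\ge\rho V/C-1$ for a universal constant $C$, bounded regret on ordinary reservoirs, and regret $O(\log V)$ on exceptional ones.*

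### 2.2. Analysis: What Optimal Play Reveals

We use the following classical fact (Karlin & Studden, 1966, Chapter II). For every $F$, every $d$ and either sign, there are a probability measure $G$ on $[0,1]$ agreeing with $F$ to order $d$ and a polynomial $\pm\prod_{i=0}^d(\mu-z_i)$, with all $z_i\in[0,1]$, that is nonnegative on $[0,1]$ and vanishes on the support of $G$. The measure $G$ is a Gauss, Radau or Lobatto quadrature of $F$, or $F$ itself if $F$ has too few atoms.

Let $\mathcal P_f$ be the compact set of all nonnegative polynomials of this form with $d=\tau-1+f$ and sign $(-1)^{f+1}$.

**Lemma 2.4.** *We have*

$$h_f^+-h_f=\frac{\min_{P\in\mathcal P_f}\int P\,dF}{m(\tau-1,f)},$$

*and $h_f^+$ is locally Lipschitz in $\|\cdot\|_{\tau-1+f}$.*

*Proof.* For $P\in\mathcal P_f$, the polynomial $Q=\mu^\tau(1-\mu)^f+P$ has degree at most $d$. If $G$ agrees with $F$ to order $d$, then $m_G(\tau,f)\le\int Q\,dG=\int Q\,dF$. The classical fact supplies $G$ and $P$ with equality. The coefficients of $Q$ are bounded uniformly over $\mathcal P_f$, which gives the Lipschitz property. ∎

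Define

$$f^*=\min\{f:\ h_f<\rho\ \text{ or }\ h_f^+\le\rho\}\in\{1,2,\dots,\infty\},\qquad B=\tau-1+f^*.$$

Every spine state of depth below $B$ has $q\ge0$. If $f^*<\infty$, write $x^*=(\tau-1,f^*)$ and note that $h_{f^*}\le\rho$. For exceptional $F$, $f^*$ is the index. For ordinary $F$, either $f^*=\infty$ or $h_{f^*}^+\le\rho$.

**Lemma 2.5.** *Let $f^*<\infty$. Every reservoir $G$ has $\rho_G\ge\rho-O(\|G-F\|_B)$. If $G$ agrees with $F$ to order $B$, then:*

1. *$h_{f^*}(G)>\rho$ implies $\rho_G>\rho$.*
2. *$h_{f^*}(G)\le\rho_G$ implies $\rho_G=\rho$ and $q_G=q$ in all rows $s\le\tau-2$.*

*Proof.* By monotonicity, $v$ vanishes on unfired states of depth at least $B$. So the rule $\sigma^*$ that flips while $q\ge0$ and the depth is below $B$ has zero loss. Its firing probability and mean length are affine in the first $B$ moments, which proves the first claim.

The rule $\sigma^*$ reaches $x^*$ with positive probability. Adding one flip there proves part 1.

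In part 2, $v_G$ also vanishes on unfired states of depth at least $B$. So $G$ too has an optimal rule with at most $B$ flips, and $\rho_G=\rho$. Backward induction in (1) gives $q_G=q$ at depths below $B$. At the remaining states of rows $s\le\tau-2$, both equal $-\rho$. ∎

**Lemma 2.6.** *There are $\delta>0$ and a finite $D$, equal to $B$ when $f^*<\infty$, with the following property. Suppose $\|G-F\|_D\le\delta$ and, if $f^*<\infty$, also $h_{f^*}(G)\le\rho_G+\delta$. Then in rows $s\le\tau-2$, $q(x)<0$ implies $q_G(x)<0$.*

*Proof.* By monotonicity it suffices to check the first state with $q<0$ in each row. There are finitely many such states.

If $f^*=\infty$, the claim follows from Lemma 1.1(3), since convergence of all moments implies weak convergence.

Otherwise, suppose there are counterexamples with $\delta\to0$, and pass to a weak limit $G$. It agrees with $F$ to order $B\ge2$ and has $h_{f^*}(G)\le\rho_G$. It also has $q_G(x)\ge0>q(x)$ at one of those states, contradicting Lemma 2.5(2). ∎

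### 2.3. Analysis: Bounded Regret

Through Section 2.5, constants and the meaning of "large" may depend on $F$ and $\tau$. Let $\sigma_n$ be the rule used in round $n$, and let

$$\varepsilon_n=\mathbb P\big(F\notin\mathcal F_i\text{ for some }i\in[n/2,n]\big).$$

Hoeffding's inequality and a union bound over states and sample sizes give

$$\mathbb P(F\notin\mathcal F_n)\le\sum_x2n\,(n(|x|+2))^{-4}\le n^{-3}.$$

In particular,

$$\sum_n\varepsilon_n\log^3n<\infty.\tag{5}$$

The arguments below remain valid if $\mathcal F_n$ is replaced by a subset, chosen before round $n$, for which (5) holds.

**Step 1: no harmful abandonment.** We claim that $\inf_{f<f^*}f!\,(h_f^+-\rho)>0$. This is clear if $f^*$ is finite.

If $f^*=\infty$, then $h_f\ge\rho$ for all $f$. As $f\to\infty$, $h_f$ tends to the bottom of the support of $\mu\,dF$, so $F((0,\rho))=0$. If also $F((\rho,1))=0$, then $F$ lives on $\{0,\rho,1\}$ and is determined by four moments. This would give $h_f^+=h_f=\rho$ for large $f$, a contradiction. So $F((\rho,1))>0$, and for some $a>0$,

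$$h_f^+-\rho\ge\int(\mu-\rho)\mu^{\tau-1}(1-\mu)^f\,dF\ge a^{f+1}.$$

This proves the claim.

Thus, for large $n$ with $F\in\mathcal F_n$, condition (b) fails for all $f<f^*$, and condition (a) fails wherever $q\ge0$. So $\sigma_n$ abandons only where $q\le0$, and it flips at every spine state of depth below $B$.

**Step 2: the moments are learned.** Let $\mathcal E_n$ be the event that $F\in\mathcal F_n$ and $N_n(y_i)\ge n\,m(y_D)/4$ for all $i<D$. Each coin's outcome sequence independently follows the spine to depth $D$ with probability $m(y_D)$. Step 1 and a Chernoff bound over the rounds in $[n/2,n)$ give

$$\mathbb P(\mathcal E_n^c)\le\varepsilon_n+e^{-\Omega(n)}.$$

On $\mathcal E_n$, (4) gives

$$\|G-F\|_D=O\big(\sqrt{\log n/n}\big)\quad\text{for all }G\in\mathcal F_n.\tag{6}$$

**Step 3: only one state matters.** Call round $n$ *closed* if $f^*=\infty$ or if $\sigma_n$ would abandon at $x^*$, and *open* otherwise. For large $n$, a closed round has zero loss on $\mathcal E_n$.

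Indeed, if $f^*<\infty$, either of (a) and (b) at $x^*$ gives $h_{f^*}(G)\le\rho_G+n^{-1/3}$ for all $G\in\mathcal F_n$. So in both cases (6) and Lemma 2.6 show that $\sigma_n$ never flips where $q<0$ in rows $s\le\tau-2$.

A coin cannot enter the last row beyond $x^*$, because $q(\tau-2,f)=-\rho$ for $f>f^*$. Hence $\sigma_n$ flips only where $q\ge0$. With Step 1, its loss is zero.

**Step 4: counting open rounds.** Suppose $F$ is ordinary. If $f^*=\infty$, all rounds are closed. Otherwise $h_{f^*}^+\le\rho$. On $\mathcal E_n$, Lemmas 2.4 and 2.5 and (6) then give

$$h_{f^*}^+(G)-\rho_G\le O\big(\sqrt{\log n/n}\big)\quad\text{for all }G\in\mathcal F_n.$$

So (b) holds at $x^*$ for large $n$, and the round is closed. Every round has loss at most $1$, so (3) gives

$$R(V)\le O(1)+\sum_n\mathbb P(\mathcal E_n^c)<\infty.$$

This is Theorem 2.1(1) without audits.

Now suppose $F$ is exceptional. Let $U_V$ count the large $n\le V$ for which $\mathcal E_n$ holds and round $n$ is open. In such a round, some $G\in\mathcal F_n$ has $h_{f^*}(G)\ge\rho_G\ge\rho-o(1)$. Since $F\in\mathcal F_n$ and $h_{f^*}<\rho$, this forces $N_n(x^*)=O(\log n)$.

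Each such round flips at $x^*$ with conditional probability at least $m(x^*)$. So $U_V$ is stochastically dominated by a sum of $O(\log V)$ independent geometric variables, and

$$\mathbb EU_V^2=O(\log^2V).\tag{7}$$

The expected loss of the first $V$ rounds is at most $O(1)+\mathbb EU_V=O(\log V)$.

### 2.4. Analysis: The Lower Bound

Let $F$ be exceptional with index $f$. For $G\in\mathcal A$, running $\sigma^*$ with one extra flip at $x^*$ shows that $c_G\le(\rho-h_f)/\mathrm{kl}(h_f,\rho)$.

Next let $G^+$ attain $h_f^+$, and put $G_1=\eta F+(1-\eta)G^+$ with $\eta>0$ so small that $h_f(G_1)>\rho$. The ratio $m/m_{G_1}$ equals $1$ up to depth $B$ and never exceeds $1/\eta$. Every unfired state of depth $B$ has $q\le h_f-\rho$. Therefore

$$\mathrm{KL}_\sigma(G_1)\le\log(1/\eta)\,\mathbb P(\sigma>B),\qquad\Delta(\sigma)\ge(\rho-h_f)\,\mathbb P(\sigma>B).$$

So $c(F)\ge c_{G_1}>0$.

The function $G\mapsto1/c_G$ is convex. Mixing in a little of $G_1$ therefore shows that $c(F)$ is also the supremum of $c_G$ over those $G\in\mathcal A$ with $h_f(G)>\rho$. Fix such a $G$ with $c_G>0$. By Lemma 2.5, $\rho_G>\rho$.

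Run any algorithm for $V$ flips. Condition on its internal randomness and on the outcome sequences of all coins but the $i$-th. Then coin $i$ is either never drawn or is treated by a bounded rule $\sigma_i$. The regret is $\sum_i\mathbb E\Delta(\sigma_i)$, and the divergence between the transcripts under $F$ and $G$ is $\sum_i\mathbb E\,\mathrm{KL}_{\sigma_i}(G)$.

Let $A=\{Y(V)\le(\rho+\rho_G)V/2\}$. By data processing,

$$R(V)\ge c_G\Big(\mathbb P_F(A)\log\frac1{\mathbb P_G(A)}-\log2\Big).$$

By (2), $\mathbb P_F(A)\to1$ and $\mathbb P_G(A)\le O(R_G(V)/V)+e^{-\Omega(V)}$. Both assertions of Theorem 2.1(3) follow. ∎

### 2.5. Attaining the Constant

Flipping at $x^*$ need not be the cheapest way to rule out $\mathcal A$, because changing moment $B+1$ can force changes in higher moments. Audits search for the cheapest test.

**Lemma 2.7.** *If $F$ is exceptional and $c'>c(F)$, there are a bounded rule $\sigma$ and a positive function $\phi$ of its final state such that $\mathbb E_G\phi<1$ for all $G\in\mathcal A$ and $c'\,\mathbb E\log\phi>\Delta(\sigma)$.*

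*Proof.* The function $c'\mathrm{KL}_\sigma(G)-\Delta(\sigma)$ is affine under mixing of bounded rules. It is convex and continuous in $G$ on the compact convex set $\mathcal A$. For every $G$ it is positive for some $\sigma$. By the minimax theorem (Fan, 1953), one $\sigma$ makes it positive for all $G$.

Let $G^*$ minimize $\mathrm{KL}_\sigma$ over $\mathcal A$, and put $\phi=m/m_{G^*}$. The first-order condition at $G^*$ reads

$$\mathbb E_G\phi=\mathbb E\big[m_G(x_\sigma)/m_{G^*}(x_\sigma)\big]\le1\qquad(G\in\mathcal A).$$

Also $\mathbb E\log\phi=\mathrm{KL}_\sigma(G^*)$. Now multiply $\phi$ by a constant slightly below $1$. ∎

> **AUDIT**, $k$-th call. Put $L_k=\log(k+2)$ and $j=\lceil\sqrt k\rceil$.
>
> 1. Bring the number of calibration coins up to $j$. Each is flipped as long as it stays on the spine. Let $\mathcal C_k$ contain the reservoirs $H$ for which, at every depth $d$, $m_H(y_d)$ is within $j^{-1/4}$ of the fraction of these coins that reached $y_d$.
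> 2. Let $\mathcal N_k$ contain the reservoirs $G$ for which some exceptional $H\in\mathcal C_k$, with index $f$, satisfies $\|G-H\|_{\tau-1+f}\le1/L_k$ and $h_f(G)\ge\rho_G$.
> 3. Consider pairs $(\sigma,\phi)$ with $\sigma\le L_k$, $|\log\phi|\le L_k$, and $\mathbb E_G\phi\le1$ for all $G\in\mathcal N_k$. Choose one within $1/L_k$ of maximizing
> $$\inf_{H\in\mathcal C_k}\frac{\mathbb E_H\log\phi}{\Delta_H(\sigma)+1/L_k}.$$
> If $\mathcal C_k$ is empty, take $\sigma=1$ and $\phi=1$.
> 4. Run $\sigma$ on a new coin and record $z_k=\log\phi(x_\sigma)$.

Write $Z_k=\sum_{i\le k}z_i$ and $Z_k(G)=\sum_{i\le k}z_i\mathbf 1\{G\in\mathcal N_i\}$, where $k$ is the number of audits so far. Audit coins are not counted in $N_n$.

Call a round *suspicious* if its rule would abandon somewhere in the last row and (b) fails at the first such state. We add two steps before round $n$.

- If round $n-1$ was suspicious, call AUDIT while $Z_k<\log n+2\sqrt{\log n}$ and $k<\log^2n$.
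- Remove from $\mathcal F_n$ every $G$ with $Z_k(G)\ge\log n+\sqrt{\log n}$.

Under $F$, $e^{Z_k(F)}$ is a supermartingale. By Ville's inequality, the removals add at most $(2/n)e^{-\sqrt{\log(n/2)}}$ to $\varepsilon_n$. So (5) and Section 2.3 still apply to the rounds.

**Ordinary $F$.** By Steps 1 and 4, a large round $n$ is not suspicious on $\mathcal E_n$. The audits before round $n$ have total loss $O(\log^3n)$. By (5), the expected loss of all audits is finite. This completes Theorem 2.1(1).

**Exceptional $F$: the cost of audits.** Fix $c'>c(F)$, and take the pair from Lemma 2.7 for a constant strictly between $c(F)$ and $c'$.

On the event $F\in\mathcal C_k$, the set $\mathcal C_k$ lies in a deterministic neighborhood that shrinks weakly to $F$. Being exceptional with index $f^*$ is an open condition. By compactness, continuity and Lemma 2.5, $\mathcal N_k$ then lies in any given neighborhood of $\mathcal A$ once $k$ is large. So our fixed pair is admissible in step 3. Consequently, for large $k$ with $F\in\mathcal C_k$, the chosen pair satisfies

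$$c'\,\mathbb E[z_k\mid\text{past}]\ge\Delta_k+1/L_k,$$

where $\Delta_k$ is the loss of its rule.

The first $k$ audits have total loss at most $r_k=\sum_{i\le k}\Delta_i+\lceil\sqrt k\rceil$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(F\notin\mathcal C_k)\le2e^{-2k^{1/4}}$. By Azuma's inequality, $Z_k$ is within $k^{3/4}$ of the sum of its conditional means except with probability $2e^{-\sqrt k/(2L_k^2)}$. Hence there is a random index $J$, with all moments finite, such that

$$F\in\mathcal C_k\quad\text{and}\quad c'Z_k\ge r_k+\frac k{2L_k}\qquad\text{for all }k\ge J.\tag{8}$$

If audit $k$ is called before round $V$, then $Z_{k-1}<\log V+2\sqrt{\log V}$. So either $k\le J$ or $r_{k-1}\le c'(\log V+2\sqrt{\log V})$. One audit adds at most $L_k+1=O(\log\log V)$ to $r$, and $r_J=O(J^2)$. The expected loss of the audits is therefore at most $(c'+o(1))\log V$.

**Exceptional $F$: the cost of open rounds.** Almost surely $\mathcal E_n$ holds for all large $n$. Take $n$ beyond this point and so large that $\sqrt{\log n}\ge JL_J$.

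Suppose round $n-1$ is closed. It is then suspicious, because $F\in\mathcal F_{n-1}$ and $h_{f^*}^+>\rho$. The audits stop with $Z_k\ge\log n+2\sqrt{\log n}$, since by (8) reaching $k\ge\log^2n$ also implies this inequality.

If round $n$ were open, some $G\in\mathcal F_n$ would have $h_{f^*}(G)\ge\rho_G$. By (6), this $G$ belongs to $\mathcal N_i$ for $J\le i\le k$. Then

$$Z_k(G)\ge Z_k-JL_J\ge\log n+\sqrt{\log n},$$

so $G$ was removed. Hence round $n$ is closed too.

Almost surely there are infinitely many closed rounds. Otherwise $N_n(x^*)$ would grow linearly, contrary to Step 4. So $\sup_VU_V<\infty$ almost surely. By (7), $U_V/\log V$ is uniformly integrable, and thus $\mathbb EU_V=o(\log V)$. Applying (3) and letting $c'\downarrow c(F)$ proves Theorem 2.1(2). ∎

### 2.6. Analysis: The Tournament

Let $\bar\mu=\int\mu\,dF$ and $\theta=\tau\rho/2$.

**Lemma 2.8.** *$\int_{\mu\ge\theta}\mu\,dF\ge\rho/2$, and $\rho\le\bar\mu$.*

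*Proof.* Take a screening rule $\sigma$ of zero loss. It fires with probability at most $\bar\mu$, so $\rho\le\bar\mu$. Wald's identity gives $\tau\,\mathbb P(\text{fire},\ \mu<\theta)\le\theta\,\mathbb E\sigma$. Hence

$$\rho\,\mathbb E\sigma=\mathbb P(\text{fire})\le\int_{\mu\ge\theta}\mu\,dF+\tfrac12\rho\,\mathbb E\sigma.$$

Now use $\mathbb E\sigma\ge1$. ∎

For the analysis, let coins be flipped past firing and let every started stage run to its end. This can only increase the cost.

**Lemma 2.9.** *A match with lead $\ell$ between means $a,b>0$ takes at most $\ell^2(1/a+1/b)/2$ expected flips. The winner's mean $w$ satisfies $\mathbb E[1/w]\le(1/a+1/b)/2$. Also $a\,\mathbb E[1/w]$ is at most $2$ if $\ell=1$, and at most $1+1/(2\ell)$ if $\ell\ge2$.*

*Proof.* The lead performs a gambler's ruin with up-probability $a/(a+b)$. It lasts at most $\ell^2$ steps on average, and each step takes $2/(a+b)\le(1/a+1/b)/2$ expected flips.

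The first coin wins with probability $a^\ell/(a^\ell+b^\ell)$. So the better coin wins at least half the time, which gives the second claim. With $r=b/a$,

$$a\,\mathbb E[1/w]=\frac{1+r^{\ell-1}}{1+r^\ell}\le1+r^{\ell-1}(1-r)^+.$$

Maximizing over $r$ gives the last claim. ∎

*Proof of Theorem 2.3.* In stage $K$, the contestants' means are i.i.d. with law $\mu\,dF/\bar\mu$ and are independent of $S_K$. Each has $\mathbb E[1/\mu]\le1/\bar\mu$, and by Lemma 2.9 so does each later winner.

Put $u_K=2^K\rho/\bar\mu$. Since $\mathbb ES_K=2^K/\bar\mu$ and $\sum_k\ell_k^22^{-k}=52$, the stage takes at most $(1+52+16)\,u_K/\rho=69u_K/\rho$ expected flips.

By Lemma 2.8, some contestant has mean at least $\theta$, except with probability at most $e^{-u_K/2}\le1/u_K$. Condition on the means and follow that contestant's branch of the bracket. Lemma 2.9 shows that the champion's mean satisfies

$$\mathbb E[1/w]\le\frac2\theta\prod_{k\ge2}\Big(1+\frac1{k(k+1)}\Big)\le\frac4\theta.$$

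The champion thus needs at most $4\tau/\theta=8/\rho$ expected flips to fire.

The negative binomial variable $S_K$ satisfies $\mathbb E[1/S_K]\le\bar\mu/(2^K-1)$. By Markov's inequality, $16S_K$ flips fail to suffice with probability at most $1/u_K$. So the stage fails with probability at most $2/u_K$, and the expected time to fire is at most

$$\frac{69}\rho\sum_Ku_K\prod_{i<K}\min(1,2/u_i).$$

Since $u_1\le2$, the first $K$ with $u_K\ge2$ has $u_K<4$. The terms up to that one sum to at most $8$, and the later terms are at most $4,4,2,1,\frac12,\dots$. The total is at most $69\cdot20/\rho<1400/\rho$. Wald's identity gives the bound on $\mathbb EY(V)$.

For the second part, interleave independent copies of MOMENTUCB and KNOCKOUT. Let $t,t'$ be their own clocks and $Y_1,Y_2$ their firing counts. After each flip of MOMENTUCB, make one flip of KNOCKOUT if

$$\frac{Y_2(t')+1}{t'+1}>\frac{2Y_1(t)}t.$$

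Let $T_k$ be KNOCKOUT's own time at its $k$-th firing, and put $W=\sup_kT_k/k$. The maximal inequality for i.i.d. averages gives $\mathbb P(W\le2800/\rho)\ge1/2$.

The left side of the test is at least $1/W$. So skipping KNOCKOUT at any $t\ge2Wk$ implies $Y_1(t)\ge k$. If it is not skipped at any of the first $T_k$ such times, then $Y_2\ge k$. Either way, $k$ coins have fired within $6Wk$ flips in all. Thus $Y(V)\ge\lfloor V/(6W)\rfloor$, which gives the constant factor.

Finally, each KNOCKOUT flip requires either $Y_2(t')+1>\frac32\rho(t'+1)$ or $Y_1(t)<\frac34\rho t$. By (2), the first holds for finitely many $t'$ in expectation. The second requires either a martingale deviation of $\rho t/8$, which has summable probability, or $\widehat R_1(t)>\rho t/8$.

MOMENTUCB treats coins one at a time, so $\widehat R_1(t)\le\widehat R_1(V)+1$ for $t\le V$. The last case therefore occurs at most $8(\widehat R_1(V)+1)/\rho$ times. Hence KNOCKOUT receives $O(R_1(V)+1)$ expected flips, each of which costs at most one firing. ∎

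## 3. Examples

**Fixed budgets.** Let $F=(1-1/\tau)\delta_0+(1/\tau)\delta_{1/2}$. Every fixed budget policy has rate at most $1/\tau^2$. Keeping exactly the coins whose first flip succeeds has rate at least $1/(4\tau)$. So competing with fixed budgets can forfeit a factor $\tau/4$.

**A small change that matters.** Let $\tau=2$ and let $F$ be uniform, so that $h_f=2/(f+3)$. Under $F_\lambda$, the screening rule that allows five further flips has rate $\frac{10\lambda/21}{1+5\lambda/6}$. It is optimal whenever this rate lies in $[h_5,h_4]=[1/4,2/7]$.

The minimum of $\int_0^1\mu Q(\mu)^2d\mu$ over monic cubics $Q$ is $1/9800$, and $m(1,5)=1/42$. Lemma 2.4 gives the window $(1/4,\,89/350)$ for every $\lambda$.

At $\lambda=1$ we have $\rho=20/77>89/350$, so the regret is bounded. For $14/15<\lambda<178/185$, the rate lies in the window. Making 5% of the projects hopeless thus changes the optimal regret from bounded to logarithmic.

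**Large thresholds.** Such behavior quickly becomes rare as $\tau$ grows.

*Proof of Theorem 2.2.* The numbers $h_f$ do not depend on $\lambda$. For existence, take $F$ uniform. Then $h_f\to0$, and by Lemma 2.4 each window has length bounded below uniformly in $\lambda$. The rate $\rho(F_\lambda)$ is continuous and tends to $0$ with $\lambda$, so it passes through a window.

Now take any $F$, and put $d=\tau-1+f$. The set $\mathcal P_f$ contains a polynomial $\mu^i(1-\mu)^jQ_k(\mu)^2$ with $i\in\{1,2\}$, $j\in\{0,1\}$ and $i+j+2k=d+1$. Here $Q_k$ is the monic Chebyshev polynomial of $[0,1]$, so $|Q_k|\le2\cdot4^{-k}$. The product vanishes at $0$ and is at most $4^{2-d}$. By Lemma 2.4, for every $\lambda$,

$$h_f^+(F_\lambda)-h_f\le\frac{4^{2-d}}{m(\tau-1,f)}.\tag{9}$$

Only windows with $h_f<1/\tau$ can contain the rate. If $F((0,1/2])=0$, there are none. Otherwise choose $a>0$ with $F([a,1/2])\ge a$, so that $m(\tau-1,f)\ge a^\tau2^{-f}$.

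If $h_f<1/\tau$, Markov's inequality puts at least half of the posterior on $[0,2/\tau]$. Hence

$$a^\tau2^{-f}\le m(\tau-1,f)\le2(2/\tau)^{\tau-1}.$$

The bound (9) is at most $64(4a)^{-\tau}2^{-f}$. Summing over these $f$, all exceptional rates lie in a set, independent of $\lambda$, of measure at most $128\tau(2a^2\tau)^{-\tau}$.

It remains to pass from rates to $\lambda$. Consider a screening rule with firing probability $\pi$ and mean length $1+b\le\tau$ under $F$. Under $F_\lambda$ its rate is $\lambda\pi/(1+\lambda b)$. Never abandoning after a first success shows that $\rho(F_\lambda)\ge\lambda\bar\mu/\tau$. Using the rule that is optimal at $\lambda$, we get for $\lambda'>\lambda$

$$\rho(F_{\lambda'})-\rho(F_\lambda)\ge\frac{(\lambda'-\lambda)\,\rho(F_\lambda)}{\lambda(1+\lambda'b)}\ge(\lambda'-\lambda)\frac{\bar\mu}{\tau^2}.$$

The exceptional $\lambda$ therefore have measure at most $128\tau^3(2a^2\tau)^{-\tau}/\bar\mu\le(C_F/\tau)^\tau$. ∎
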